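# The Magnification Law of Neural Gas: Continuum Limit and Global Convergence from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural gas is an online vector quantization algorithm in which every codeword moves toward each data point, with a weight that decays over $\lambda$ distance ranks. In 1993, Martinetz, Berkovich and Schulten argued heuristically that the codeword density follows a nonlinear diffusion and settles at $p^{d/(d+2)}$, where $p$ is the data density and $d$ its dimension. We prove both claims for the online algorithm, in every dimension, when $p$ is smooth and positive on a compact connected submanifold with or without boundary. For $N$ randomly initialized codewords, $1\le\lambda=o(N)$ and small step sizes, the expected Wasserstein error is $O(\lambda^{-1/2})+o(1)$, uniformly over the whole run. The non-convex neural gas energy also ends within a factor $1+O_{\mathbb P}(1/\lambda)+o_{\mathbb P}(1)$ of its global minimum. The proof rests on an inequality for the stress tensor of an arbitrary codebook.

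## 1 Introduction

A vector quantizer summarizes a distribution by $N$ codewords, and a basic question about any algorithm that learns one is where the codewords end up. For an optimal quantizer, their asymptotic density is proportional to $p^{d/(d+2)}$ (Zador, 1982; Graf and Luschgy, 2000). This describes the global minimizers of a non-convex objective. It does not say what a local update rule finds.

Neural gas (Martinetz and Schulten, 1991) is a classical rule of this kind, designed to avoid poor local solutions. Martinetz, Berkovich and Schulten (1993) predicted that, where the codewords have density $\rho$, they drift with velocity proportional to
$$\rho^{-1-2/d}\Big(\nabla p-\frac{d+2}{d}\,\frac p\rho\,\nabla\rho\Big).\tag{1}$$
Setting this velocity to zero gives the *magnification law* $\rho\propto p^{d/(d+2)}$.

Their derivation replaces the rank of a codeword by the codeword density times the volume of a ball. This presupposes $1\ll\lambda\ll N$. It also assumes that the codebook stays locally uniform and isotropic during training, which is the main difficulty. We know of no proof of Eq. 1 or of the law, in any dimension. Our contributions are as follows.

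**We derive Eq. 1 from the online algorithm**, with its constant and time scale. The approximation is uniform in time, and its error vanishes whenever $\lambda\to\infty$, however slowly, and $\lambda/N\to0$.

**We prove the magnification law** in the same regime, with $d$ the intrinsic dimension of the data. The algorithm runs in the ambient space and does not know the manifold.

**We prove asymptotic global optimality** from random initialization, with no added noise or restarts and a number of steps polynomial in $N/\lambda$.

**We show that stationarity alone does not imply the law** in any dimension $d\ge2$.

## 2 Related work

**Magnification laws.** Ritter and Schulten (1986) and Ritter (1991) computed magnification exponents for one-dimensional Kohonen maps; Cottrell et al. (1998) survey the mathematical theory of these maps. Villmann and Claussen (2006) use the continuum approximation behind Eq. 1 to control the exponent of neural gas. Cottrell et al. (2006) prove that a batch version converges on finite data, without identifying the density it reaches. Like them, we write the energy as a minimum over rank assignments.

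**Quantization dynamics.** Caglioti et al. (2015) obtain a continuum limit for the gradient flow of the quantization error in dimension one. Caglioti et al. (2018) study small deformations of the hexagonal lattice. The equation associated with Eq. 1 is the weighted ultrafast diffusion equation analyzed by Iacobelli et al. (2019). We derive it from a quantization algorithm in all dimensions, starting far from equilibrium.

**Modulated energies.** Our overall strategy is the relative energy method of Dafermos (1979), in the particle form developed by Serfaty (2020). The idea of controlling the commutator through a stress tensor also comes from that work, which treats pair potentials. Deterministic particle approximations of diffusions go back to Oelschläger (1990) and Lions and Mas-Gallic (2001). Neural gas interacts through ranks, so it needs a different stress estimate (Proposition 4).

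**Random quantization.** The error of an i.i.d. codebook is classically computed from the probability that a ball is empty (Zador, 1982). Perera et al. (2026, Proposition 3) give this computation on manifolds. We use it for the initial energy (Proposition 6).

## 3 An illustrative example

Let the data lie in a disc, with one region nine times as dense as another, and initialize the codewords at random data points. The first region starts with nine times as many codewords per unit area. The law predicts that training lowers this ratio to three. Two observations explain the prediction and its difficulty.

First, keep each codeword independently with probability $q=1-e^{-1/\lambda}$. The codeword of rank $k$ is then the nearest survivor with probability $qe^{-k/\lambda}$, which is proportional to its neural gas weight. So neural gas minimizes the quantization error of a randomly thinned codebook. For large $\lambda$, the survivors resemble a Poisson sample of size $N/\lambda$. If the codebook is locally uniform with density $\rho$, their error is proportional to $\int p\rho^{-2/d}$. This integral is smallest when $\rho\propto p^{d/(d+2)}$.

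Second, local uniformity is not automatic. For uniform data, the mean update vanishes at some codebooks that lie entirely on a diameter (Theorem 4). One has to show that training does not create such anisotropy, at any scale.

**Theorem 1 (informal statement).** *See Theorems 2 and 3. If $1\ll\lambda\ll N$ and the step sizes are small, randomly initialized neural gas follows Eq. 1. It reaches the density proportional to $p^{d/(d+2)}$, and its final energy is asymptotically minimal.*

## 4 Theoretical results

### 4.1 Preliminaries

Let $M\subset\mathbb R^D$ be a compact connected smooth submanifold of dimension $d\ge1$, possibly with smooth boundary. Smooth bounded domains are the case $d=D$. Let $p$ and $\rho_0$ be smooth, strictly positive probability densities on $M$. The choice $\rho_0=p$ is initialization at data points.

For a codebook $w=(w_1,\dots,w_N)$, let $k_i(x)\in\{0,\dots,N-1\}$ be the rank of $|x-w_i|$ in increasing order, with ties broken by index. The initial codewords are i.i.d. with density $\rho_0$. At step $j$, neural gas draws an independent $x_j\sim p$ and sets
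$$w_i^{j+1}=w_i^j+\eta_j\,e^{-k_i(x_j)/\lambda}\,(x_j-w_i^j).\tag{2}$$
The range $\lambda$ and the deterministic step sizes $\eta_j\in[0,1]$ may depend on $N$. Throughout, $N\to\infty$ and
$$\lambda\ge1,\qquad m:=N/\lambda\to\infty,\qquad \sum_{j\ge0}\eta_j^2\to0.\tag{3}$$

Write $\gamma=2/d$, $q=1-e^{-1/\lambda}$ and $a_i(x)=qe^{-k_i(x)/\lambda}$. The neural gas energy $E$, its rescaling $F$ and the empirical measure are
$$E(w)=\int_M p\sum_i a_i\,|x-w_i|^2\,dx,\qquad F=m^\gamma E,\qquad \mu_w=\frac1N\sum_i\delta_{w_i}.$$
Time is measured by
$$\tau_j=\frac{\eta_j}{2qNm^\gamma},\qquad t_j=\tau_0+\dots+\tau_{j-1}.$$

Let $\omega$ be the volume of the unit ball of $\mathbb R^d$, and let $J=\Gamma(1+\gamma)\,\omega^{-\gamma}$. Let $\rho_t$ be the solution, starting from $\rho_0$, of
$$\partial_t\rho+\operatorname{div}(\rho v)=0,\qquad v=\nabla_M\Lambda,\qquad \Lambda=\gamma J\,p\,\rho^{-1-\gamma},\tag{4}$$
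with $v$ tangent to $\partial M$. The velocity $v$ is $\gamma J$ times Eq. 1. Finally, put
$$\rho_*=\frac{p^{d/(d+2)}}{\int_M p^{d/(d+2)}},\qquad F_*=J\Big(\int_M p^{d/(d+2)}\Big)^{(d+2)/d}.$$
Constants $C,c>0$ depend only on $M,p,\rho_0$ unless stated otherwise. The Wasserstein distance of order one is $\mathcal W_1$.

### 4.2 Continuum limit

**Theorem 2 (Continuum limit).** *See Propositions 2 and 7. Under Eq. 3,*
$$\mathbb E\,\sup_{j\ge0}\mathcal W_1(\mu_{w^j},\rho_{t_j})\le C\lambda^{-1/2}+o(1).$$

The proof tracks a single quantity. Let $K$ be the convex hull of $M$, which contains all the iterates.

**Definition 1 (Duality gap).** For a continuous $\Lambda:K\to(0,\infty)$, let $\rho_\Lambda=(\gamma Jp/\Lambda)^{1/(1+\gamma)}$ on $M$, and set
$$G(w,\Lambda)=F(w)+\int\Lambda\,d\mu_w-\Phi(\Lambda),\qquad \Phi(\Lambda)=(1+\gamma)J\int_M p\rho_\Lambda^{-\gamma}.$$

The gap is asymptotically nonnegative, and it is of order $1/\lambda$ at initialization. Anisotropy of the codebook could make it grow. Propositions 1 and 4 bound that anisotropy by the gap itself, which closes a Gronwall argument.

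*Proof of Theorem 2.* Extend $\Lambda_t$ from Eq. 4 to $K$ as in Lemma 1, and let $\bar G=\sup_jG(w^j,\Lambda_{t_j})_+$. Proposition 7 gives $\mathbb P(\bar G>\delta)\le\alpha_N/\delta$ for all $\delta\in(0,1]$, where $\alpha_N=C/\lambda+o(1)$. Hence
$$\mathbb E\min(1,\bar G)^{1/2}\le\int_0^1\min(1,\alpha_Nu^{-2})\,du\le2\sqrt{\alpha_N}.$$
Since $K$ is bounded, Proposition 2 shows that the supremum in the theorem is at most $C\min(1,\bar G)^{1/2}+o(1)$. ∎

### 4.3 Magnification law and global optimality

**Theorem 3 (Magnification law).** *Assume Eq. 3, and let $j_N$ satisfy $t_{j_N}\to\infty$. Then*
$$\mathbb E\sup_{j\ge j_N}\mathcal W_1(\mu_{w^j},\rho_*)\le C\lambda^{-1/2}+o(1).$$
*For each fixed $\delta\in(0,1]$,*
$$\mathbb P\Big(\sup_{j\ge j_N}E(w^j)>(1+\delta)\min E\Big)\le\frac{C}{\lambda\delta}+o(1).$$
*Moreover, $F_*-o(1)\le m^\gamma\min E\le(1+1/\lambda)^\gamma F_*+o(1)$.*

*Proof.* By Appendix B, $\rho_t\to\rho_*$ and $\Lambda_t\to\Lambda_\infty\equiv\gamma F_*$ uniformly. The first claim therefore follows from Theorem 2.

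Projecting a codeword onto $K$ does not increase its distance to any data point, so $E$ attains its minimum on $K^N$. Since $G(w,\Lambda_\infty)=F(w)-F_*$, Proposition 1(a) gives the lower bound on $\min E$. Proposition 6, with $\rho_0=\rho_*$, gives the upper bound.

For $j\ge j_N$, we have $F(w^j)-F_*\le G(w^j,\Lambda_{t_j})+o(1)$. For large $N$, the event in the second claim thus forces $\bar G>\delta F_*/2$, and Proposition 7 applies. ∎

Any number of steps $j_N\gg m^{2+4/d}$ is enough. Indeed, take $\eta_j=j_N^{-3/4}m^{(1+\gamma)/2}$ for $j<j_N$ and $\eta_j=0$ afterwards. Then $\sum\eta_j^2\to0$ and $t_{j_N}\to\infty$.

### 4.4 Comparison with stationary states

**Theorem 4 (Stationarity is not sufficient).** *Let $p$ be uniform on a ball in $\mathbb R^d$, with $d\ge2$. For all $N$ and $\lambda$, there is a codebook on a diameter at which the mean update in Eq. 2 vanishes.*

*Proof.* Center the ball at the origin, and minimize $E$ over codebooks on the first coordinate axis. By projection, there is a minimizer $w$ on the diameter. The mean update of $w_i$ is proportional to $g_i=\int pa_i(x-w_i)$.

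The map $x\mapsto(x_1,-x_2,\dots,-x_d)$ preserves $p$ and all ranks, so each $g_i$ is parallel to the axis. Eq. 8 below gives $E(w+g)\le E(w)-(2-q)\sum_i|g_i|^2$. Hence $g=0$. ∎

## 5 Conclusion

The continuum equation and the magnification law predicted for neural gas hold for the online algorithm throughout the regime $1\ll\lambda\ll N$. For a fixed range $\lambda$, they hold up to an error $O(\lambda^{-1/2})$. A random codebook is already locally near-optimal for this energy, and training preserves that property while it moves codewords across the manifold.

## A Notations

**Geometry.** After a dilation, we may assume $\operatorname{diam}M=1$. Unlabelled integrals are over $M$ with its volume measure. The orthogonal projection onto $T_xM$ is $P=P(x)$, and $A:B=\operatorname{tr}(A^\top B)$. For closed Euclidean balls of radius $r\le1$,
$$\operatorname{vol}(M\cap B(y,r))\le(1+Cr)\,\omega r^d\quad(y\in\mathbb R^D),\qquad \operatorname{vol}(M\cap B(x,r))\ge cr^d\quad(x\in M).\tag{5}$$
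For the first bound, note that for small $r$ the intersection lies in a graph of slope $O(r)$ over a tangent plane and projects into a disc of radius $r$. The second follows from smoothness and compactness.

**Codebook.** For $w\in K^N$ and $x\in M$, put $z_i=w_i-x$ and
$$n(x,r)=\frac{\#\{i:|z_i|\le r\}}{\lambda},\qquad S=\sum_ia_iz_iz_i^\top,\qquad Q=\operatorname{tr}S,\qquad \Pi=\int_0^1ne^{-n}\,r\,dr.$$
Thus $E=\int pQ$. We call $S$ the stress tensor. Summing a geometric series gives
$$\sum_{i:|z_i|>r}a_i=e^{-n(x,r)}-e^{-m},\qquad Q=\int_0^1e^{-n}\,2r\,dr-e^{-m}.\tag{6}$$
The ranks pair decreasing weights with increasing distances. By the rearrangement inequality, for all $x,x',w,w'$,
$$Q(x';w')\le\sum_ia_i(x;w)\,|x'-w_i'|^2.\tag{7}$$
Put $g_i=-\int pa_iz_i$. Since $a_i\le q$, Eq. 7 implies
$$E(w+\Delta)\le E(w)-2\sum_ig_i\cdot\Delta_i+q\sum_i|\Delta_i|^2.\tag{8}$$

**Asymptotics.** We take $m\ge1$ and use $1\le m/(qN)\le1+1/\lambda\le2$. Every $o(1)$ is deterministic and uniform over the codebooks under consideration.

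## B Preliminaries

### B.1 The limit equation

Let $\Lambda_\infty=\gamma F_*$ and $u=\rho/\rho_*$. Then $\Lambda=\Lambda_\infty u^{-1-\gamma}$, and Eq. 4 becomes the Neumann problem
$$\rho_*\partial_tu=\operatorname{div}\big(\rho_*a(u)\nabla_Mu\big),\qquad a(u)=(1+\gamma)\Lambda_\infty u^{-1-\gamma}.$$
We use the following classical facts (Ladyženskaja et al., 1968, Chapters IV and V).

*Let $u_0$ be smooth, and let $a$ be smooth and positive near the range of $u_0$. Then this problem has a unique solution that is continuous on $M\times[0,\infty)$ and smooth on $M\times(0,\infty)$. It takes values in $[\min u_0,\max u_0]$. For some $\alpha\in(0,1)$ and all $k\ge1$, it satisfies $\|u_t\|_{C^k}\le C_k(1+t^{-(k-\alpha)/2})$.*

The last bound is the Schauder estimate on cylinders of radius comparable to $\min(1,\sqrt t)$. On these cylinders, the De Giorgi–Nash estimate bounds the oscillation by $C\min(1,t)^{\alpha/2}$. No compatibility of $u_0$ with the boundary condition is required.

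Since $M$ is connected and $\int\rho_*u=1$, the Poincaré inequality gives
$$\frac d{dt}\int\rho_*(u-1)^2=-2\int\rho_*a(u)|\nabla_Mu|^2\le-c\int\rho_*(u-1)^2.$$
Interpolation with the $C^3$ bound yields $\|u_t-1\|_{C^2}\le Ce^{-ct}$ for $t\ge1$.

### B.2 Extension to the ambient space

Codewords can leave $M$, so we extend the solution. Let $\mathsf H_t$ be the Riemannian Hessian of $\Lambda_t$, viewed as a symmetric $D\times D$ matrix that vanishes on normal vectors. Then $\operatorname{tr}\mathsf H=\operatorname{div}v$.

**Lemma 1.** *There are a positive extension of $\Lambda_t$ to $\mathbb R^D$ and a vector field $\xi_t$ on $\mathbb R^D$, both jointly smooth for $t>0$, and a decreasing function $L$ with $\int_0^\infty L\le C$, with the following properties.*

1. *The map $t\mapsto\Lambda_t$ is continuous from $[0,\infty]$ to $C(K)$, and its value at $\infty$ is the constant $\Lambda_\infty$.*
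2. *On $M$, we have $\xi=v$, $\|\mathsf H\|_{\rm op}\le L(t)$, and $z\cdot(\nabla\xi)z=z\cdot\mathsf Hz$ for all $z\in\mathbb R^D$.*
3. *The function $b=\big(\partial_t\Lambda+\tfrac14|\xi+\nabla\Lambda|^2\big)/\Lambda$ is at most $L(t)$ on $K$. On $M$,*
$$b=(\partial_t+v\cdot\nabla)\log\Lambda=v\cdot\nabla_M\log p+(1+\gamma)\operatorname{div}v.$$

*Proof.* Enlarge $M$ across its boundary to a submanifold $M'$. Extend $\phi_t=\log(\Lambda_t/\Lambda_\infty)$ to $M'$ by a linear operator that is bounded on every $C^k$, $k\ge0$ (Seeley, 1964). Let $\pi$ be the normal projection onto $M'$ from a tubular neighborhood. Let $\zeta$ be a smooth cutoff, compactly supported in that neighborhood and equal to $1$ near $M$. Define
$$\Lambda_t=\Lambda_\infty\exp(\zeta\cdot\phi_t\circ\pi),\qquad \xi_t=2\zeta\cdot(\nabla\Lambda_t)\circ\pi-\nabla\Lambda_t.$$
Section B.1 gives claim 1. It also bounds $|\partial_t\Lambda|$, $|\nabla\Lambda|^2$ and $\|\mathsf H\|_{\rm op}$ by $Ct^{-1+\alpha/2}e^{-ct}$. We take $L$ to be a sufficiently large multiple of this function.

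Near $M$, the function $\Lambda$ is constant on normal fibers. So on $M$ we have $\xi=\nabla\Lambda=v$ and $P\nabla^2\Lambda P=\mathsf H$, and the normal–normal block of $\nabla^2\Lambda$ vanishes. Since $\nabla\pi=P$ on $M$,
$$z\cdot(\nabla\xi)z=2z\cdot\nabla^2\Lambda\,Pz-z\cdot\nabla^2\Lambda\,z=z\cdot\mathsf Hz.$$
The formula for $b$ follows from $(\partial_t+v\cdot\nabla)\log\rho=-\operatorname{div}v$. ∎

## C The duality gap

For $f\in C(K)$, define the weighted gap
$$G_f=m^\gamma\int fpQ-\ell_f,\qquad \ell_f=(1+\gamma)J\int fp\rho_\Lambda^{-\gamma}-\int_Kf\Lambda\,d\mu_w.$$
It is linear in $f$, and $G_1=G$. Here $\rho_\Lambda$ need not have mass one.

**Proposition 1 (Tangent inequalities).** *The following hold uniformly over $w\in K^N$ and over $f$ and $\Lambda$ in bounded equicontinuous families, with $\Lambda$ bounded away from zero.*

*(a) If $f\ge0$, then $G_f\ge-o(1)$.*

*(b) If $f\ge0$, then $m^\gamma\int fp\,(Q-d\,\Pi)\le(d+1)G_f+o(1)$.*

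*(c) If $f\le\bar f$ for a bounded constant $\bar f$, then $G_f\le\bar fG+o(1)$.*

*Proof.* Let $H(t)$ be either $e^{-t}$ or $(t+2)e^{-t}$. In both cases $h=-H'$ is positive and decreasing, so $H$ is convex. Put
$$Q_H=\int_0^1H(n)\,2r\,dr,\qquad J_H=\omega^{-\gamma}\int_0^\infty h(t)\,t^\gamma\,dt.$$
Then $J_H=J$ in the first case and $J_H=(2+\gamma)J$ in the second. We claim that, for $f\ge0$,
$$m^\gamma\int fpQ_H\ge(J_H/J)\,\ell_f-o(1).\tag{9}$$

Write $\rho=\rho_\Lambda$ and $n_0(x,r)=m\omega\rho(x)r^d$. By convexity,
$$H(n)\ge H(n_0)+h(n_0)n_0-h(n_0)n.$$
The substitution $t=n_0$ shows that, uniformly in $x$,
$$m^\gamma\int_0^1\big(H(n_0)+h(n_0)n_0\big)\,2r\,dr\to(1+\gamma)J_H\rho(x)^{-\gamma}.$$
Since $n=m\,\mu_w(B(x,r))$, the term $-h(n_0)n$ contributes $-\int V\,d\mu_w$, where
$$V(y)=m^{1+\gamma}\int_0^12r\int_{M\cap B(y,r)}f(x)p(x)\,h\big(m\omega\rho(x)r^d\big)\,dx\,dr.$$
It remains to show that $V\le(J_H/J)f\Lambda+o(1)$ on $K$.

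Let $s=m^{-1/(2d)}$. The radii $r>s$ contribute $O\big(m^{1+\gamma}h(c\sqrt m)\big)=o(1)$. If $y$ is farther than $s$ from $M$, there is no other contribution, and $f\Lambda\ge0$ gives the bound.

Otherwise, let $\bar y\in M$ be nearest to $y$. On $M\cap B(y,s)$, equicontinuity gives $fp\le(fp)(\bar y)+o(1)$ and $\rho\ge\rho(\bar y)-o(1)$. Apply Eq. 5, the monotonicity of $h$, and the identity
$$m^{1+\gamma}\int_0^\infty\omega r^d\,h(m\omega\varrho r^d)\,2r\,dr=\gamma J_H\varrho^{-1-\gamma}\qquad(\varrho>0).$$
These give $V(y)\le(J_H/J)(f\Lambda)(\bar y)+o(1)$. By equicontinuity, we may replace $\bar y$ by $y$. This proves Eq. 9.

For $H=e^{-t}$, Eq. 6 gives $Q_H=Q+e^{-m}$, and (a) follows. For $H=(t+2)e^{-t}$, we have $Q_H=2\Pi+2Q+2e^{-m}$, so
$$Q-d\,\Pi=(d+1)Q-\tfrac d2Q_H+de^{-m}.$$
Since $\frac d2(2+\gamma)=d+1$, Eq. 9 gives (b). Claim (c) is (a) applied to $\bar f-f$. ∎

**Proposition 2 (Coercivity).** *Uniformly over $w\in K^N$ and $t\ge0$,*
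$$\mathcal W_1(\mu_w,\rho_t)^2\le C\,G(w,\Lambda_t)+o(1).$$

*Proof.* The integrand of $\Phi$ has derivative $\rho_\Lambda$ with respect to $\Lambda$. Its second derivative is bounded on compact subsets of $(0,\infty)$.

Let $\psi$ be 1-Lipschitz on $K$ with $|\psi|\le1$, and let $0<\varepsilon\le\varepsilon_0:=\frac12\inf_{t,y}\Lambda_t(y)$. By Proposition 1(a), there is $e_N\to0$, independent of $w,t,\psi,\varepsilon$, such that
$$-e_N\le G(w,\Lambda_t-\varepsilon\psi)\le G(w,\Lambda_t)-\varepsilon\int_K\psi\,d(\mu_w-\rho_t)+C\varepsilon^2.$$
We may choose $e_N$ so that $X=G(w,\Lambda_t)+e_N$ is positive. Kantorovich duality then gives $\mathcal W_1\le X/\varepsilon+C\varepsilon$. If $\sqrt X\le\varepsilon_0$, take $\varepsilon=\sqrt X$. Otherwise, $\mathcal W_1\le1\le\sqrt X/\varepsilon_0$. ∎

## D The stress tensor

Let $\bar F=1+\sup_t\Phi(\Lambda_t)$. In this section, $w\in K^N$ is any codebook with $F(w)\le\bar F$.

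**Proposition 3 (Third moments are negligible).**
$$m^\gamma\int\!\!\int_0^2(1+n)e^{-n}r^2\,dr\,dx=o(1).$$

*Proof.* Let $s=m^{-\gamma/(3d+6)}$, with $m$ large enough that $12s\le1/2$. By Eq. 6, $s^2e^{-n(y,s)}\le Q(y)+e^{-m}$. Hence $\int e^{-n(y,s)}dy\le Cm^{-\gamma}s^{-2}$.

Fix $x\in M$. By connectedness, there are points $x_1,x_2,x_3\in M$ at distances $0,5s,10s$ from $x$. By Eq. 5, each set $M\cap B(x_k,s)$ contains a point $y_k$ with
$$e^{-n(y_k,s)}\le Cm^{-\gamma}s^{-2-d}=Cm^{-2\gamma/3}.$$
The three balls $B(y_k,s)$ are disjoint and lie in $B(x,12s)$. Therefore $e^{-n(x,12s)}\le Cm^{-2\gamma}$.

For $r\ge12s$, it follows that $(1+n)e^{-n}\le Ce^{-3n/4}\le Cm^{-3\gamma/2}$. These radii contribute $O(m^{-\gamma/2})$.

For $r\le12s$, use $r^2\le12sr$ and
$$(1+n)e^{-n}\le(1+2\gamma\log m)\,(e^{-n}+m^{-2\gamma}).$$
By Eq. 6 and $F\le\bar F$, these radii contribute $O(s\log m)$. ∎

The next result is the main estimate. It bounds the stress from below in every tangent direction by the scalar $\Pi$. Since $\operatorname{tr}S=Q$, the excess $Q-d\,\Pi$ then controls the anisotropy, and Proposition 1(b) controls the excess.

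**Proposition 4 (Stress inequality).** *Let $A$ be a $C^1$ field of symmetric positive semidefinite matrices on $M$, with $A=PAP$ and $A=0$ on $\partial M$. Then*
$$m^\gamma\int A:S\ \ge\ m^\gamma\int\Pi\operatorname{tr}A-\|A\|_{C^1}\,o(1).$$

*Proof.* We first smooth the counting function in a way that respects the tie-breaking rule. Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\varepsilon>0$, set
$$\sigma_i(x,r)=\sigma\Big(\frac{r^2-|z_i|^2}{\varepsilon}-i\Big),\qquad \tilde n=\frac1\lambda\sum_i\sigma_i,\qquad Z=\frac1\lambda\sum_i\sigma_iz_i.$$
Then $|Z|\le\tilde nr$ and $r\nabla_x\sigma_i=z_i\,\partial_r\sigma_i$. The latter identity gives
$$r\nabla_x\tilde n=\partial_rZ,\qquad r\,(\nabla_xZ+\tilde nI)=\frac1\lambda\sum_iz_iz_i^\top\partial_r\sigma_i.\tag{10}$$

Define
$$\tilde S=\int_0^2e^{-\tilde n}\,r\,(\nabla_xZ+\tilde nI)\,dr.$$
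By Eq. 10, $\tilde S$ is positive semidefinite with trace at most $1$. For fixed $x$ and small $\varepsilon$, the functions $\sigma_i$ rise from $0$ to $1$ one after another as $r$ increases, in the order of their ranks. The coefficient of $z_iz_i^\top$ in $\tilde S$ is then
$$\int_{k_i/\lambda}^{(k_i+1)/\lambda}e^{-t}\,dt=a_i.$$
Thus $\tilde S\to S$ pointwise as $\varepsilon\to0$.

For fixed $r$, the field $e^{-\tilde n}AZ$ is tangent to $M$ and vanishes on $\partial M$. Its divergence therefore integrates to zero. Using $A=PAP$, we obtain
$$\int e^{-\tilde n}A:\nabla_xZ\ge\int e^{-\tilde n}\,\nabla_x\tilde n\cdot AZ-C\|A\|_{C^1}\int e^{-\tilde n}|Z|.$$
Multiply by $r$ and integrate over $[0,2]$. By Eq. 10, $r\nabla_x\tilde n\cdot AZ=\frac12\partial_r(Z\cdot AZ)$. Since $Z=0$ at $r=0$ and $\partial_r\tilde n\ge0$,
$$\int_0^2e^{-\tilde n}\,\partial_r(Z\cdot AZ)\,dr=\big[e^{-\tilde n}Z\cdot AZ\big]_{r=2}+\int_0^2e^{-\tilde n}\,(\partial_r\tilde n)\,Z\cdot AZ\,dr\ge0.$$
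Therefore
$$\int A:\tilde S\ge\int\operatorname{tr}A\int_0^2\tilde ne^{-\tilde n}r\,dr\,dx-C\|A\|_{C^1}\int\!\!\int_0^2\tilde ne^{-\tilde n}r^2\,dr\,dx.$$
Let $\varepsilon\to0$ with the codebook fixed. Then $\tilde n\to n$ almost everywhere, and all integrands are bounded. The first term on the right converges to a limit that is at least $\int\Pi\operatorname{tr}A$. Proposition 3 bounds the limit of the second. ∎

## E The dynamics

### E.1 One step

Let $w'=w+\Delta$ result from one step of size $\eta$, and put $\tau=\eta/(2qNm^\gamma)\le\eta$. Write $U_i=2Nm^\gamma g_i$. Let $\langle\cdot\rangle$ denote the average over $i$, with functions evaluated at $w_i$.

Since $\Delta_i=-(\eta/q)a_iz_i$ at the sampled point and $a_i\le q$,
$$\mathbb E\Delta_i=\tau U_i,\qquad \sum_i\mathbb E|\Delta_i|^2\le\eta^2E(w)/q.$$
In particular, $\mathbb E\langle|\Delta|^2\rangle\le2\eta^2$. Eq. 8 gives
$$\mathbb E F(w')\le(1+\eta^2)F(w)-\tau\langle|U|^2\rangle.\tag{11}$$

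**Proposition 5 (Growth of the gap).** *Fix $0<s<T$. Uniformly over $t\in[s,T]$ and over $w\in K^N$ with $F(w)\le\bar F$,*
$$\mathbb E\,G(w',\Lambda_{t+\tau})\le\big(1+(4d+9)L(t)\tau\big)\,G(w,\Lambda_t)+\tau\,o(1)+C_{s,T}\,\eta^2.$$
*The $o(1)$ may depend on $s$ and $T$.*

*Proof.* All functions below are evaluated at time $t$. Their derivatives are bounded for times in $[s,T+1]$.

*Step 1: the drift.* Taylor's formula and Eq. 11 give
$$\mathbb E\,G(w',\Lambda_{t+\tau})\le G+\tau R+C_{s,T}\eta^2,\qquad R=\big\langle-|U|^2+U\cdot\nabla\Lambda+\partial_t\Lambda\big\rangle-\frac d{dt}\Phi(\Lambda_t).$$
Completing the square gives
$$-|U|^2+U\cdot\nabla\Lambda\le\tfrac14|\xi+\nabla\Lambda|^2-U\cdot\xi.$$
Also, $\Phi=\frac{1+\gamma}\gamma\int\Lambda\rho$. Eq. 4 and Lemma 1 give $\frac d{dt}\int\Lambda\rho=\int b\Lambda\rho$. Together these yield
$$R\le-\langle U\cdot\xi\rangle-\ell_b.\tag{12}$$

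*Step 2: from forces to stress.* By definition,
$$-\langle U\cdot\xi\rangle=2m^\gamma\int p\sum_ia_i\,z_i\cdot\xi(w_i).$$
By Lemma 1,
$$z_i\cdot\xi(w_i)=z_i\cdot v(x)+z_i\cdot\mathsf H(x)z_i+O(|z_i|^3).$$
Eq. 6 gives $\sum_ia_i|z_i|^3\le3\int_0^1e^{-n}r^2dr$. So the remainder contributes $o(1)$, by Proposition 3.

The function $Q$ is Lipschitz in $x$. By Eq. 7, the smooth function $x'\mapsto\sum_ia_i(x)|x'-w_i|^2$ touches $Q$ from above at $x$. Thus $\nabla_MQ=-2P\sum_ia_iz_i$ almost everywhere. Since $v$ is tangent to $\partial M$, integration by parts gives
$$-\langle U\cdot\xi\rangle=m^\gamma\int Q\operatorname{div}(pv)+2m^\gamma\int p\,\mathsf H:S+o(1).\tag{13}$$

*Step 3: the anisotropic part.* Fix a smooth $\chi:M\to[0,1]$ that vanishes on $\partial M$. Put $\kappa=2L-\gamma\operatorname{div}v$, so that $0\le\kappa\le4L$.

Apply Proposition 4 to $A=\chi p\,(LP-\mathsf H)$, whose trace is $\frac d2\chi p\kappa$. Together with $P:S\le Q$ and $(1-\chi)\,\mathsf H:S\le(1-\chi)LQ$, this gives
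$$2m^\gamma\int p\,\mathsf H:S\le m^\gamma\int p\,\big(2LQ-\chi\kappa\,d\,\Pi\big)+o(1).$$
Now substitute $2L=\gamma\operatorname{div}v+\kappa$, and note that $\operatorname{div}(pv)+\gamma p\operatorname{div}v=pb$. Eqs. 12 and 13 yield
$$R\le G_b+m^\gamma\int\chi\kappa\,p\,(Q-d\,\Pi)+4L\,m^\gamma\int(1-\chi)pQ+o(1).$$

*Step 4: closing the estimate.* Extend $\chi$ and $\kappa$ to Lipschitz functions on $K$ with the same bounds and Lipschitz constants. Proposition 1 bounds the three terms:
$$G_b\le LG+o(1),$$
$$m^\gamma\int\chi\kappa\,p\,(Q-d\,\Pi)\le(d+1)G_{\chi\kappa}+o(1)\le4(d+1)LG+o(1),$$
$$m^\gamma\int(1-\chi)pQ=G_{1-\chi}+\ell_{1-\chi}\le G+C\int(1-\chi)+o(1).$$
Hence
$$R\le(4d+9)L(t)G+CL(s)\int(1-\chi)+o(1).$$
Neither $R$ nor $G$ depends on $\chi$, and $\int(1-\chi)$ can be made arbitrarily small. Therefore $R\le(4d+9)L(t)G+o(1)$, uniformly. ∎

### E.2 Initialization

**Proposition 6 (Energy of a random codebook).**
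$$\mathbb E F(w^0)\le(1+1/\lambda)^\gamma J\int p\rho_0^{-\gamma}+o(1).$$
*Consequently, $\mathbb E\,G(w^0,\Lambda_0)\le C/\lambda+o(1)$.*

*Proof.* This is the empty-ball computation for i.i.d. quantizers (Zador, 1982; Perera et al., 2026), with effective sample size $qN$. By independence,
$$\mathbb E e^{-n(x,r)}=\big(1-q\rho_0(B(x,r))\big)^N\le\exp\big(-qN\rho_0(B(x,r))\big).$$
Substitute $r=(qN)^{-1/d}s$. At interior points $x$, the right side tends to $\exp(-\omega\rho_0(x)s^d)$. By Eq. 5, it is at most $e^{-cs^d}$ for $r\le1$. Eq. 6 and dominated convergence give
$$\limsup\,(qN)^\gamma\,\mathbb E E(w^0)\le\int p\int_0^\infty e^{-\omega\rho_0s^d}\,2s\,ds\,dx=J\int p\rho_0^{-\gamma}.$$
The first claim follows from $m/(qN)\le1+1/\lambda$. For the second, use $\mathbb E\int\Lambda_0\,d\mu_{w^0}=\gamma J\int p\rho_0^{-\gamma}$. ∎

### E.3 The whole trajectory

**Proposition 7 (Uniform control of the gap).** *There is $\alpha_N=C/\lambda+o(1)$ such that, for all $\delta\in(0,1]$,*
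$$\mathbb P\Big(\sup_{j\ge0}G(w^j,\Lambda_{t_j})>\delta\Big)\le\alpha_N/\delta.$$

*Proof.* Fix $0<s<1<T$, and put
$$\epsilon=\sup_{t\ge0}\|\Lambda_{s+t}-\Lambda_t\|_\infty+\sup_{t\ge T}\|\Lambda_t-\Lambda_\infty\|_\infty.$$
By Lemma 1, $\epsilon\to0$ as $s\to0$ and $T\to\infty$. On the family $\{\Lambda_t\}$, the gap $G(w,\cdot)$ is $C$-Lipschitz for the uniform norm, for every $w$.

Let $\Lambda^{(j)}=\Lambda_{s+t_j}$ if $t_j<T$, and $\Lambda^{(j)}=\Lambda_\infty$ otherwise. By Proposition 1(a), there is a deterministic $e_N\ge0$, with $e_N\to0$, such that
$$Y_j=G(w^j,\Lambda^{(j)})+e_N\ge0\quad\text{for all }j.$$

If $Y_j\le1$, then $F(w^j)\le\bar F$. On that event,
$$\mathbb E[Y_{j+1}\mid w^0,\dots,w^j]\le(1+\beta_j)Y_j+r_j,$$
with deterministic $\beta_j,r_j\ge0$ chosen as follows.

- If $t_j<T$, Proposition 5 on $[s,T+1]$ gives $\beta_j=(4d+9)L(s+t_j)\tau_j$ and $r_j=\tau_j\,o(1)+C_{s,T}\eta_j^2$. At the single index with $t_j<T\le t_{j+1}$, if there is one, we add $C\epsilon$ to $r_j$ for the switch to $\Lambda_\infty$.
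- If $t_j\ge T$, then $G(w,\Lambda_\infty)=F(w)-F_*$. Eq. 11 gives $\beta_j=0$ and $r_j=\bar F\eta_j^2$.

By Eq. 3, $\sup_j\tau_j\le s$ for large $N$. Since $L$ is decreasing, $L(s+t_j)\tau_j\le\int_{t_j}^{t_{j+1}}L$. Hence $\sum_j\beta_j\le C$, with $C$ independent of $s$ and $T$. Eq. 3 also gives $\sum_jr_j\le C\epsilon+o(1)$. Proposition 6 gives $\mathbb EY_0\le C/\lambda+C\epsilon+o(1)$.

Stop $Y$ when it first exceeds $\delta/2$. Because $Y\ge0$, the stopped process satisfies the same recursion at every step. Iterating it and applying Markov's inequality gives
$$\mathbb P\Big(\sup_jY_j>\frac\delta2\Big)\le\frac2\delta\,e^{\sum_j\beta_j}\Big(\mathbb EY_0+\sum_jr_j\Big)\le\frac C\delta\Big(\frac1\lambda+\epsilon+o(1)\Big).$$

Finally, $G(w^j,\Lambda_{t_j})\le Y_j+C\epsilon$. If $C\epsilon\le\delta/2$, the last display bounds the probability in the proposition. Otherwise the same bound holds trivially, after enlarging $C$. The $o(1)$ does not depend on $\delta$, so letting $s\to0$ and $T\to\infty$ sufficiently slowly with $N$ completes the proof. ∎

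## F Limitations

**Neighborhood range.** For bounded $\lambda$, we prove the law only up to an error $O(\lambda^{-1/2})$, and we do not know whether it is then exact. The range is constant during each run, so schedules that anneal it to zero are not covered.

**Geometric assumptions.** The data density is smooth and positive on a connected compact manifold. The constants depend on this manifold and on the initial density.

**Step sizes.** The condition $\sum_j\eta_j^2\to0$ and the resulting number of steps are sufficient. We do not claim that they are optimal.
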